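\documentclass[twoside]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\blacksquare$\medskip}
\newenvironment{proof}{\noindent{\sc Proof.}}{\qed}
\numberwithin{equation}{section}
\def\HH{{\mathbb H}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\C{{\mathcal C}}
\def\E{{\mathcal E}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bt{\mathbf{t}}
\def\bk{\mathbf{k}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bV{\mathbf{V}}
\def\bth{\boldsymbol{\theta}}

\title{The sharp over-parametrization exponent for zero training error on random data}
\author{Claude}
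\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar and Poggio proved that trigonometric networks on the $q$-dimensional torus can combine zero training error with a small uniform generalization error once the degree exceeds a multiple of the inverse minimal separation of the data. For $M$ random points this requires about $M^2$ parameters. We determine how far this count can be lowered for exact samples of a target of smoothness $r$. The threshold for attaining the optimal uniform rate with zero training error is $M^{1+\gamma}$, with $\gamma=\gamma(q,r)$ explicit for all $q\ge1$ and $r>0$. For continuously differentiable targets, $\gamma=q/(5q-1)$. More generally, for every $a>1$ and every $L^p$ norm, we find the exponent of the least error of an interpolating trigonometric polynomial of degree $M^{a/q}$. The lower bounds hold for one explicit target and for all of its interpolants. They are caused by small groups of data points lying along a curve. A volume estimate for nearly dependent point evaluations shows that no other configuration gives a larger exponent.
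\end{abstract}

\section{Introduction}\label{intsect}

A model that reproduces its training data can still approximate the target function well, provided that it has enough parameters. Mhaskar and Poggio \cite{MP} made this quantitative for trigonometric polynomials on the torus $\TT^q$, that is, for networks with the cosine activation function. They measure the generalization error in the uniform norm, because uniform bounds pass through compositions. If the $M$ data points have minimal separation $\eta$, their theorems apply to degrees $N\ge B/\eta$, and hence to models with at least a constant times $\eta^{-q}$ parameters.

For evenly spread points this is $O(M)$ parameters. For independent random points, however, $\eta$ is of order $M^{-2/q}$, and the count becomes $M^2$. If the labels are arbitrary and the interpolant is to stay bounded, Bernstein's inequality at the closest pair shows that this cannot be avoided. The same separation condition is also imposed in \cite{MP} for differentiable targets. In that case, two close points carry close values, and this argument no longer applies.

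We therefore ask the following questions about exact samples of a smooth function at random points.
\begin{enumerate}
\item How many parameters are needed before zero training error is compatible with the optimal rate of generalization?
\item For a given number of parameters, how small can the generalization error of an interpolant be, whatever the training algorithm?
\item Which feature of the data takes over the role of the minimal separation?
\end{enumerate}

We answer all three at the level of exponents, for every dimension $q$ and smoothness $r>0$. The answer to the first is $M^{1+\gamma}$, where, if $2r$ is an integer,
\begin{equation}\label{gammaclosed}
\gamma=\frac{1}{4r+r(2r-1)(1-1/q)}.
\end{equation}
For the differentiable targets of \cite{MP}, the count is thus $M^{5/4}$ on the circle and $M^{11/9}$ on $\TT^2$, and the exponent decreases to $6/5$ as $q\to\infty$. In particular, a number of parameters proportional to $M$ is insufficient in every dimension. The threshold \eqref{gammaclosed} is set by groups of $2r+1$ close points on a curve.

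Interpolation combined with good approximation goes back to Erd\H os \cite{Erdos} and Szabados \cite{Szabados}. The general theorem in \cite{MNSW}, the band-limited interpolants in \cite{NW}, and the minimum Sobolev norm interpolants in \cite{CJM} all use a degree of order $1/\eta$. Li \cite{Li1} studies minimum norm interpolation at scattered points as the degree tends to infinity, and \cite{XCRW} treats equispaced points. The idea of bounding all training algorithms at once by examining the best possible interpolant appears in \cite{MVSS}, for noisy labels and square loss. The effect of rare, nearly singular samples on the expected risk of trigonometric reconstruction is studied in \cite{XS}.

Degrees below $1/\eta$ are the subject of the literature on Vandermonde matrices with clustered nodes \cite{BDGY,KN,Li2,DB}. It is known from that work that distant clusters nearly decouple, and that in several variables the conditioning of a cluster depends on its algebraic geometry. Our reduction to single clusters follows this principle. Bounds on the smallest singular value, however, concern arbitrary labels. Any stability bound for arbitrary labels loses a factor of order $(N\eta)^{-1}$ at the closest pair, and so leads at best to the count $M^{1+1/(r+1)}$, which exceeds the true threshold for every $r>0$. To reach the threshold, we estimate the measure of the set of \emph{all} clusters that are badly conditioned \emph{for smooth labels}. To our knowledge, this estimate and the exponents that it yields are new.

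Section~\ref{backsect} fixes the notation and recalls the theorem of \cite{MP}. Our main results are stated in Section~\ref{shallowsect}, and a consequence for deep networks in Section~\ref{deepsect}. All proofs are in Section~\ref{pfsect}.

\section{Background}\label{backsect}

We collect notation and standard inequalities in Section~\ref{notationsect}, and formulate the problem in Section~\ref{intapproxsect}.

\subsection{Notation}\label{notationsect}

Functions on $\TT^q=\RR^q/(2\pi\ZZ)^q$ are identified with periodic functions on $\RR^q$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=\|\cdot\|_\infty$ for the supremum norm. Densities on $\TT^q$ and the norms $\|\cdot\|_p$ refer to the normalized Lebesgue measure. The space $\HH_N^q$ consists of the real trigonometric polynomials with frequencies $|\bk|<N$. Its dimension, which we call the number of parameters, is of order $N^q$.

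For $r\ge0$, the space $W^r(\RR^q)$ consists of the real functions whose derivatives of order at most $\lfloor r\rfloor$ are bounded and continuous. If $r$ is not an integer, the derivatives of order $\lfloor r\rfloor$ must also satisfy a H\"older condition with exponent $r-\lfloor r\rfloor$. The norm $\|\cdot\|_{W^r}$ is the largest of the supremum norms and H\"older seminorms involved. The periodic functions in this space form $W^r(\TT^q)$. Thus, $W^1(\TT^q)$ is the class $W^*$ of \cite{MP}.

Fix a real Schwartz function $\psi$ whose Fourier transform equals $1$ near the origin and vanishes for $|\xi|\ge1/2$, and put $\sigma_N(F)=F*(N^q\psi(N\,\cdot))$. This operator maps periodic functions into $\HH_N^q$. We use the following classical facts \cite{Nik}, in which $N\ge1$. For $F\in W^r(\RR^q)$,
\begin{equation}\label{jackson}
\|\sigma_N(F)\|_{W^r}\le c\|F\|_{W^r},\qquad \|\partial^\alpha(F-\sigma_N(F))\|\le cN^{m-r}\|F\|_{W^r},
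\end{equation}
for every derivative $\partial^\alpha$ of order $m\le r$. A bounded function $G$ with spectrum in $\{|\xi|\le N\}$ satisfies Bernstein's inequality $\|\partial^\alpha G\|\le N^m\|G\|$ for derivatives of any order $m$. Finally, Nikolskii's inequality states that $\|T\|\le cN^{q/p}\|T\|_p$ for $T\in\HH_N^q$.

\medskip
\noindent\textbf{Conventions.} \emph{The letters $c,c_1,\dots$ stand for positive constants that may change from one use to the next. They may depend on fixed quantities such as $q,r,a,p$ and the sampling density, but not on $M$, $N$ or the sample. ``With high probability'' means with probability tending to $1$ as $M\to\infty$.}

\subsection{Approximation with zero training error}\label{intapproxsect}

For a finite set $\C\subset\TT^q$ and a continuous function $f$, let
\begin{equation}\label{Edef}
\E_{N,p}(f;\C)=\inf\{\|f-T\|_p:\ T\in\HH_N^q,\ T=f\mbox{ on }\C\},
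\end{equation}
with $\inf\emptyset=\infty$. No algorithm that returns an element of $\HH_N^q$ with zero training error can have a smaller error, even if it knows $f$ completely. For exact labels, \cite[Theorem~3.1]{MP} and \eqref{jackson} give the following statement, where $\eta(\C)$ is the least distance between two points of $\C$.

\begin{theorem}[Mhaskar and Poggio]\label{MPtheo}
There is $B>0$ such that $N\ge B/\eta(\C)$ implies $\E_{N,\infty}(f;\C)\le cN^{-r}\|f\|_{W^r}$ for all $f\in W^r(\TT^q)$.
\end{theorem}

By a \emph{random sample} we mean a set $\C=\{\x_1,\dots,\x_M\}$ of independent points with a common density $\varrho$ on $\TT^q$. We call $\varrho$ \emph{admissible} if it belongs to $L^s$ for every finite $s$, and \emph{positive} if it is bounded below by a positive constant. The uniform density has both properties. For uniform samples, the best worst-case uniform error on the unit ball of $W^r(\TT^q)$ that any method can achieve from the data has order $(\log M/M)^{r/q}$ (cf.\ \cite{BDKKW}). We call this the \emph{optimal rate}.

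\section{Shallow networks}\label{shallowsect}

We begin with an informal calculation that shows where the exponents come from.

\begin{example}\label{tripleexample}
{\rm
Let $q=2$, $r=1$, and let $\ell$ be small. Consider three points spaced about $\ell/N$ apart, with the middle one within $\ell^2/N$ of the line through the other two. They lie on a parabola of curvature $O(N)$. Along this parabola, any $T\in\HH_N^2$ has second derivative $O(N^2\|T\|)$. On the other hand, the remainder $f-\sigma_N(f)$ of a function with bounded gradient can have a second divided difference of order $N/\ell$ at these points. Interpolating the remainder then forces an error of order $1/(N\ell)$.

A random sample contains about $M^3N^{-4}\ell^5$ such triples. If this number is $1$ and $1/(N\ell)=M^{-1/2}$, then $N^2=M^{11/9}$. \qed
}
\end{example}

In general, $j+1$ points on a curve compete for every integer $j>r$. The exponent $5$ in the example is replaced by
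\begin{equation}\label{nudef}
\nu(j)=j+(q-1)\frac{j(j+1)}2 .
\end{equation}
For $a>1$, with $t_+=\max(t,0)$, define
\begin{equation}\label{lambdadef}
\lambda(a)=\lambda_{q,r}(a)=\max_{j\in\ZZ,\ j>r}\ \frac{(j-r)\,\bigl(1-j(a-1)\bigr)_+}{\nu(j)}.
\end{equation}
Our lower bounds use a single target, which depends only on the first coordinate $x^{(1)}$ of $\x$:
\begin{equation}\label{frdef}
f_r(\x)=\sum_{n=1}^\infty n^{-2}2^{-nr}\cos(2^nx^{(1)}).
\end{equation}
The series converges absolutely in $W^r(\TT^q)$. The main theorem determines the error of the best interpolant with about $M^a$ parameters.

\begin{theorem}\label{maintheo}
Let $q\ge1$, $r>0$, $a>1$, $1\le p\le\infty$ and $\delta>0$. Let $\C$ be a random sample of size $M$ with density $\varrho$, and let $N=M^{a/q}$.

\noindent{\rm (a)} If $\varrho$ is admissible, then with high probability
\begin{equation}\label{upperbd}
\E_{N,p}(f;\C)\le N^{-r}M^{(\lambda(a)-a/p)_++\delta}\,\|f\|_{W^r}\qquad\mbox{for all }f\in W^r(\TT^q).
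\end{equation}
{\rm (b)} If $\varrho$ is positive, then with high probability
\begin{equation}\label{lowerbd}
\E_{N,p}(f_r;\C)\ge N^{-r}M^{(\lambda(a)-a/p)_+-\delta}.
\end{equation}
\end{theorem}

Thus, in the uniform norm, insisting on zero training error multiplies the approximation error $N^{-r}$ by $M^{\lambda(a)+o(1)}$. Comparing the product with the optimal rate gives the threshold
\begin{equation}\label{gammadef}
\gamma=\gamma(q,r)=\max_{j\in\ZZ,\ j>r}\ \frac{2q(j-r)}{2qj^2+(q-1)rj(j-1)}.
\end{equation}

\begin{theorem}\label{thresholdtheo}
Let $r>0$, let $\C$ be a random sample of size $M$ with an admissible and positive density, and let $N=M^{a/q}$.

\noindent{\rm (a)} If $a>1+\gamma$, there is a rule that selects $T^*\in\HH_N^q$ from the training data $\{(\x_i,f(\x_i))\}_{i=1}^M$ alone, such that with high probability, for all $f\in W^r(\TT^q)$,
\begin{equation}\label{zerotrain}
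T^*(\x_i)=f(\x_i),\quad i=1,\dots,M,\qquad\mbox{(Zero training error)}
\end{equation}
and
\begin{equation}\label{optrate}
\|f-T^*\|\le c\left(\frac{\log M}{M}\right)^{r/q}\|f\|_{W^r}.\qquad\mbox{(Optimal generalization error)}
\end{equation}
{\rm (b)} If $a<1+\gamma$, there is $\delta>0$ such that with high probability, every $T\in\HH_N^q$ that agrees with $f_r$ on $\C$ satisfies
\begin{equation}\label{subopt}
\|f_r-T\|\ge M^{-r/q+\delta}.\qquad\mbox{(Polynomial loss)}
\end{equation}
{\rm (c)} We have $0<\gamma\le1/(4r)$. If $2r$ is an integer, the maximum in \eqref{gammadef} is attained at $j=2r$, and $\gamma$ is given by \eqref{gammaclosed}.
\end{theorem}

\begin{example}\label{curveexample}
{\rm
For $q=2$, $r=1$ and $a=1+b$, the least uniform error of an interpolant is $M^{-\kappa+o(1)}$ in the worst case, where
$$
\kappa=\begin{cases}5/18+7b/6,&0<b\le1/12,\\ 3/10+9b/10,&1/12\le b\le1/2,\\ (1+b)/2,&b\ge1/2.\end{cases}
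$$
The three ranges are governed by quadruples, by triples, and by unconstrained approximation, respectively. The value $\kappa=1/2$ is reached at $b=2/9$. \qed
}
\end{example}

\begin{rem}\label{squarermk}
{\rm
Since $\nu(j)\ge qj$, we have $\lambda(a)\le1/q$. Hence $(\lambda(a)-a/p)_+=0$ for all $a>1$ when $p\le q$. In particular, for $q\ge2$ the polynomial loss is invisible to the square loss. It belongs to the uniform notion of generalization adopted in \cite{MP}.
}
\end{rem}

The proof also gives a deterministic extension of Theorem~\ref{MPtheo}. Let $\eta_r(\C)$ be the least diameter of a set of $\lfloor r\rfloor+2$ distinct points of $\C+2\pi\ZZ^q$. For differentiable targets, this is the least diameter of a triple.

\begin{theorem}\label{dettheo}
For $r>0$ there is $B=B(q,r)$ such that, for every nonempty finite $\C\subset\TT^q$ and $N\ge\max(1,B/\eta_r(\C))$,
$$
\E_{N,\infty}(f;\C)\le cN^{-r}\|f\|_{W^r},\qquad f\in W^r(\TT^q).
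$$
\end{theorem}

\begin{rem}\label{detrmk}
{\rm
For a uniform sample, a union bound shows that the hypothesis holds with high probability when $a>1+1/(\lfloor r\rfloor+1)$. For $1<a<1+1/(\lfloor r\rfloor+1)$ we have $\lambda(a)>0$, so the conclusion fails by Theorem~\ref{maintheo}(b). For $r=1$, the conclusion of Theorem~\ref{MPtheo} therefore survives down to the exponent $3/2$ and no further.
}
\end{rem}

\section{Deep networks}\label{deepsect}

We use the description of deep networks in \cite[Section~4]{MP}. Let $\mathcal G$ be a finite directed acyclic graph with one sink. Each node $v$ has $d(v)$ real inputs and evaluates a real periodic function $f_v$ of them. Source nodes read coordinates of $\x$, and the other nodes read the outputs of their children. We write $(\x)_v\in\TT^{d(v)}$ for the input of $v$, reduced modulo $2\pi$, and $f_{\mathcal G}(\x)$ for the output of the sink. Replacing each $f_v$ by a trigonometric polynomial $T_v$ gives a deep network $T_{\mathcal G}$.

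The separation condition is imposed at every node in \cite[Theorem~4.1]{MP}, so that random data again call for at least $M^{2-o(1)}$ parameters. Theorem~\ref{maintheo} lowers this count.

\begin{theorem}\label{deeptheo}
Let $r\ge1$, and fix constituents $f_v\in W^r(\TT^{d(v)})$. Let $\x_1,\dots,\x_M$ be independent copies of a random input $\x$ for which every $(\x)_v$ has an admissible density. Put $d=\max_vd(v)$, let $a>1+\max_v\gamma(d(v),r)$, and let $N_v=M^{a/d(v)}$. With high probability there are $T_v\in\HH_{N_v}^{d(v)}$ such that
$$
T_{\mathcal G}(\x_i)=f_{\mathcal G}(\x_i),\quad i=1,\dots,M,\qquad\mbox{and}\qquad \|f_{\mathcal G}-T_{\mathcal G}\|\le cM^{-r/d}.
$$
Here $c$ depends on $\mathcal G$ and on the norms of the constituents.
\end{theorem}

\begin{rem}\label{deeprmk}
{\rm
The network has $O(M^a)$ parameters, and any $a>5/4$ is allowed for every graph. Like \cite[Theorem~4.1]{MP}, this is an existence theorem whose proof uses the constituent functions. We do not claim a matching lower bound for deep networks.
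}
\end{rem}

\section{Proofs}\label{pfsect}

\subsection{Preliminary results on interpolation at clusters}\label{prelimsect}

We start with a multivariate Newton formula, of the kind used in Kergin interpolation \cite{Micchelli}.

\begin{lemma}\label{newtonlemma}
Let $m\ge0$ be an integer, $\z_1,\dots,\z_m\in\RR^q$ and $G\in W^m(\RR^q)$. Then
\begin{equation}\label{newton}
G(\z)=\sum_{l=0}^{m-1}B_l(\z-\z_1,\dots,\z-\z_l)+B_m^{\z}(\z-\z_1,\dots,\z-\z_m),\qquad\z\in\RR^q,
\end{equation}
where $B_l$ is an $l$-linear form independent of $\z$, $B_m^{\z}$ is an $m$-linear form, and all these forms have norm at most $c(m,q)\|G\|_{W^m}$.
\end{lemma}

\begin{proof}
For $m=0$, take $B_0^{\z}=G(\z)$. For $m\ge1$, write
$$
G(\z)=G(\z_1)+\sum_{i=1}^q(\z-\z_1)^{(i)}G_i(\z),\qquad G_i(\z)=\int_0^1\partial_iG(\z_1+t(\z-\z_1))\,dt.
$$
Since $\|G_i\|_{W^{m-1}}\le\|G\|_{W^m}$, we may apply the induction hypothesis to each $G_i$ and the points $\z_2,\dots,\z_m$.
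\end{proof}

Let $X=\{\z_1,\dots,\z_k\}$ consist of $k$ distinct points. Take $m=k-1$ in \eqref{newton} and replace $B_m^{\z}$ by $B_m^{\z_k}$. This gives a polynomial $P$ with
\begin{equation}\label{kergin}
P=G\mbox{ on }X,\qquad|\partial^\alpha P(\z)|\le c\|G\|_{W^{k-1}}\bigl(1+\max_l|\z-\z_l|\bigr)^{k-1}\quad\mbox{for all }\alpha.
\end{equation}
For $g:X\to\RR$, define
\begin{equation}\label{kappadef}
\|g\|_X=\inf\{\|G\|_{W^{k-1}}:G=g\mbox{ on }X\},\qquad \kappa_r(X)=\sup\{\|F\|_X:\|F\|_{W^r}\le1\}.
\end{equation}
The first quantity is a norm that dominates $\max_X|g|$. The second is the condition number of $X$ for labels of smoothness $r$. It is invariant under translations. It is continuous in the distinct points $\z_i$, as one sees by composing with diffeomorphisms close to the identity. Clearly,
\begin{equation}\label{smallcluster}
\kappa_r(X)\le1\qquad\mbox{if }k-1\le r.
\end{equation}

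Given $\C$, $N$ and $R$, let $Z=N(\C+2\pi\ZZ^q)\subset\RR^q$. Join two points of $Z$ when their distance is at most $R$, and call the connected components \emph{clusters}. The next proposition is a block version of the diagonal dominance argument in \cite{MP}.

\begin{prop}\label{localprop}
For each integer $K\ge1$ there is $R=R(K,q)\ge1$ with the following property. Suppose that $N\ge1$ and that every cluster has at most $K$ points. Let $X_1,\dots,X_n$ represent the clusters modulo $2\pi N\ZZ^q$. Then, for $f\in W^r(\TT^q)$ and $1\le p\le\infty$,
\begin{equation}\label{localbd}
\E_{N,p}(f;\C)\le c(K)N^{-r}\|f\|_{W^r}\left(1+N^{-q/p}\bigl\|(\kappa_r(X_i))_{i=1}^n\bigr\|_{\ell^p}\right).
\end{equation}
\end{prop}

\begin{proof}
Until $R$ is chosen, the constants do not depend on it. Fix a Schwartz function $\phi\ge0$ with $\phi(0)=1$ and spectrum in $\{|\xi|\le1/2\}$, and a smooth function $\omega$ on $\RR$ with $\omega(t)=1/t$ for $t\ge1$. For a cluster $X$, put $\phi_X=\sum_{\x\in X}\phi(\cdot-\x)$, so that $\phi_X\ge1$ on $X$.

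Given $g$ on $X$, choose an extension $G$ as in \eqref{kappadef} with norm at most $2\|g\|_X$. Let $P$ be the polynomial \eqref{kergin} for the function $G\cdot\omega(\phi_X)$, and set $U_Xg=P\phi_X$. Then $U_Xg=g$ on $X$, and $U_Xg$ is a Schwartz function with spectrum in $\{|\xi|\le1/2\}$. The diameter of $X$ is at most $KR$. Hence, with $S=K+q+1$, all derivatives of order at most $K$ satisfy
\begin{equation}\label{UXbd}
|\partial^\alpha U_Xg(\z)|\le cR^K\|g\|_X\sum_{\x\in X}(1+|\z-\x|)^{-S}.
\end{equation}
A set of diameter at most $1$ contains at most $K$ points of $Z$. Therefore, for all $\z$,
\begin{equation}\label{Zsums}
\sum_{\x\in Z}(1+|\z-\x|)^{-S}\le c,\qquad\sum_{\x\in Z,\ |\z-\x|>R}(1+|\z-\x|)^{-S}\le cR^{q-S}.
\end{equation}

Now let $g$ be a $2\pi N\ZZ^q$-periodic function on $Z$, and let $[g]_p$ be the $\ell^p$ norm of $(\|g\|_{X_i})_{i=1}^n$. Define $U_Xg$ for the representatives as above, and by translation for the other clusters. Put $Ug=\sum_XU_Xg$. By the Poisson summation formula, $(Ug)(N\,\cdot)\in\HH_N^q$. Moreover,
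\begin{equation}\label{Ubd}
\|(Ug)(N\,\cdot)\|_p\le cR^KN^{-q/p}[g]_p.
\end{equation}
For $p=\infty$ this follows from \eqref{UXbd} and \eqref{Zsums}. For finite $p$, apply H\"older's inequality with the weights $(1+|\z-\x|)^{-S}$ and integrate over a period.

Consider the residual $g'=g-Ug$ on $Z$. On a cluster $X$, it agrees with $-\chi_X\sum_{X'\ne X}U_{X'}g$. Here $\chi_X$ is a smooth function that equals $1$ on $X$, vanishes at distance greater than $1$ from $X$, and satisfies $\|\chi_X\|_{W^K}\le c$. So \eqref{UXbd} gives
$$
\|g'\|_X\le\sum_{X'\ne X}H(X,X')\|g\|_{X'},\qquad H(X,X')=cR^K\sum_{\x\in X}\sum_{\x'\in X'}(1+|\x-\x'|)^{-S}.
$$
Collecting the translates of each $X_i$ produces a symmetric $n\times n$ matrix. By \eqref{Zsums}, its row sums are at most $cR^{K+q-S}=c/R$. Fix $R$ so that this is at most $1/2$. Schur's test then gives $[g']_p\le[g]_p/2$. Repeating the construction on the successive residuals, and summing with the help of \eqref{Ubd}, we obtain $T_0\in\HH_N^q$ with
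$$
T_0(\z/N)=g(\z)\quad(\z\in Z),\qquad\|T_0\|_p\le cN^{-q/p}[g]_p.
$$

Take for $g$ the restriction of $F(\z)=N^r(f-\sigma_N(f))(\z/N)$. By \eqref{jackson}, $\|F\|_{W^r}\le c\|f\|_{W^r}$, and so $\|g\|_{X_i}\le c\kappa_r(X_i)\|f\|_{W^r}$. The polynomial $\sigma_N(f)+N^{-r}T_0$ agrees with $f$ on $\C$ and yields \eqref{localbd}.
\end{proof}

\subsection{The measure of the badly conditioned clusters}\label{volumesect}

For an integer $k$ with $k-1>r$, put
\begin{equation}\label{betadef}
\beta_k=\min_{j\in\ZZ,\ r<j\le k-1}\frac{\nu(j)}{j-r}\ \ge1.
\end{equation}
The following estimate is the main step. It makes no assumption on the shape of the cluster.

\begin{prop}\label{tailprop}
Let $r>0$, $k-1>r$ and $D\ge1$. For $\tau\ge1$, the set of tuples $(\z_1,\dots,\z_k)$ of distinct points of $\RR^q$ with $|\z_i|\le D$ and $\kappa_r(\{\z_1,\dots,\z_k\})>\tau$ has Lebesgue measure at most
$$
c\,\tau^{-\beta_k}(\log2\tau)^{c_1},
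$$
where the constants depend on $k,q,r,D$.
\end{prop}

By duality, a badly conditioned cluster carries a large signed measure with bounded moments. Suppose that its masses and the first coordinates of its points were known. The moments that are linear in a second coordinate would then confine the vector of second coordinates to a small convex set. The difficulty is that the masses vary with the cluster. The next lemma shows that it suffices to know their absolute values up to a factor of $2$.

\begin{lemma}\label{keylemma}
Let $k\ge1$, $D,D'\ge1$, $\bt\in[-D,D]^k$ and $\w\in(0,\infty)^k$. Let $Y(\bt,\w)$ be the set of $\y\in[-D,D]^k$ for which there is $\bu\in\RR^k$ with $1/2\le|u_i|\le1$ for all $i$ and
\begin{equation}\label{moments}
\left|\sum_{i=1}^kw_iu_it_i^my_i^n\right|\le D',\qquad0\le m\le k-1,\quad0\le n\le k.
\end{equation}
Then, for every $j=1,\dots,k$,
\begin{equation}\label{keybd}
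\mathrm{vol}\,(Y(\bt,\w))\ \prod_{i=1}^jw_i\prod_{1\le l<i\le j}|t_i-t_l|\le c(k,D,D').
\end{equation}
\end{lemma}

\begin{proof}
The set $Y=Y(\bt,\w)$ is compact. For $\y\in[-D,D]^k$, define two matrices with rows indexed by $i$ and columns indexed by the pairs $(m,n)$ in \eqref{moments}:
$$
\bA=\bA(\y)=[w_it_i^my_i^n],\qquad\bB=\bB(\y)=[nw_it_i^my_i^{n-1}].
$$
The columns of $\bB$ with $n=0$ are zero. The columns of $\bA$ with $n=0$ form the matrix $\bV=[w_it_i^m]$, which does not depend on $\y$.

\emph{Step 1.} We claim that
\begin{equation}\label{detineq}
\det(I+\bA^T\bA+\bB^T\bB)\ge c\det(I+\bA\bA^T)\det(I+\bV\bV^T).
\end{equation}
The matrix $\mathbf Q=I+\bB^T\bB$ is positive definite and block diagonal, and its block for $n=0$ is the identity. Hence $\bA\mathbf Q^{-1}\bA^T\succeq\bV\bV^T$, and
$$
\det(\mathbf Q+\bA^T\bA)=\det\mathbf Q\,\det(I+\bA\mathbf Q^{-1}\bA^T)\ge\det(I+\bB\bB^T)\det(I+\bV\bV^T).
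$$
For $n\le k-1$, column $(m,n)$ of $\bA$ is column $(m,n+1)$ of $\bB$ divided by $n+1$. Every $y_i$ is a root of the monic polynomial $\prod_l(y-y_l)$, whose coefficients are bounded. So column $(m,k)$ of $\bA$ is a combination, with bounded coefficients, of its columns $(m,n)$ with $n<k$. Thus $\bA=\bB\mathbf C$ for a matrix $\mathbf C$ of norm at most $c$. It follows that $\det(I+\bA\bA^T)\le c\det(I+\bB\bB^T)$, which proves \eqref{detineq}.

\emph{Step 2.} Consider the map $\Psi(\bu,\y)=(\bu,\y,\bA(\y)^T\bu)$ on the set
$$
\Omega=\{(\bu,\y):\ 1/4\le|u_i|\le2\mbox{ and }|y_i|\le D\mbox{ for all }i,\ \ |\bA(\y)^T\bu|_\infty\le D'+1\}.
$$
Let $J=\det((\Psi')^T\Psi')^{1/2}$, where $\Psi'$ is the derivative of $\Psi$. We bound the integral of $J$ by a standard argument from real algebraic geometry (cf.\ \cite{YC}). By the Cauchy--Binet formula, $J$ is at most the sum of the absolute values of the $2k\times2k$ minors of $\Psi'$. Each minor is the Jacobian determinant of a polynomial map $\RR^{2k}\to\RR^{2k}$ of degree at most $k+1$, which sends $\Omega$ into a cube depending only on $D$ and $D'$. By B\'ezout's theorem, any point has at most $(k+1)^{2k}$ preimages at which this determinant is nonzero. The change of variables formula therefore gives
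\begin{equation}\label{areabd}
\int_\Omega J\,d\bu\,d\y\le c,
\end{equation}
with $c$ independent of $\bt$ and $\w$.

\emph{Step 3.} The derivative of $\bA(\y)^T\bu$ is $\mathbf L=[\bA^T,\ \bB^T\mathrm{diag}(\bu)]$. Since $|u_i|\ge1/4$ on $\Omega$, \eqref{detineq} gives
\begin{equation}\label{Jlower}
\begin{aligned}
J^2&=\det(I+\mathbf L^T\mathbf L)=\det(I+\mathbf L\mathbf L^T)=\det\bigl(I+\bA^T\bA+\bB^T\mathrm{diag}(\bu)^2\bB\bigr)\\
&\ge c\det(I+\bA\bA^T)\det(I+\bV\bV^T).
\end{aligned}
\end{equation}
Let $\y\in Y$, and let $\bu$ be as in \eqref{moments}. The section of $\Omega$ over $\y$ contains the ellipsoid
$$
\{\bu+\mathbf v:\ \mathbf v^T(I+\bA\bA^T)\mathbf v\le1/16\},
$$
whose volume is $c\det(I+\bA\bA^T)^{-1/2}$. By \eqref{Jlower}, the integral of $J$ over this section is at least $c\det(I+\bV\bV^T)^{1/2}$. Now \eqref{areabd} yields
$$
\mathrm{vol}\,(Y)\det(I+\bV\bV^T)^{1/2}\le c.
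$$
Finally, $\det(I+\bV\bV^T)$ is the sum of the squares of all minors of $\bV$, including the empty one. The absolute value of the leading $j\times j$ minor is the product in \eqref{keybd}.
\end{proof}

\noindent\textbf{Proof of Proposition~\ref{tailprop}.}

We may assume that $\tau$ is large, and we write $L=\log\tau$. The tuples having two points at distance less than $\tau^{-\beta_k}$ have measure at most $c\tau^{-\beta_k}$, and we discard them. To each remaining tuple with $\kappa_r>\tau$ we attach weights, a scale, an ordering and a direction.

\emph{The weights.} Let $X=\{\z_1,\dots,\z_k\}$, and choose $F$ with $\|F\|_{W^r}\le1$ and $\|F\|_X>\tau$. By duality, there is a functional $\mu(G)=\sum_i\mu_iG(\z_i)$ such that
$$
\mu(F)>\tau,\qquad|\mu(G)|\le\|G\|_{W^{k-1}}\quad\mbox{for all }G\in W^{k-1}(\RR^q).
$$
Multiplying by a fixed cutoff function, we see that
\begin{equation}\label{polybd}
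|\mu(P)|\le c\quad\mbox{for polynomials $P$ of degree at most $2k$ with coefficients bounded by $1$.}
\end{equation}
Let $w_i$ be the least power of $2$ that is at least $\max(1,|\mu_i|)$. Applying \eqref{polybd} to a constant multiple of the polynomial $\prod_{l\ne i}\bigl((\z-\z_l)\cdot(\z_i-\z_l)/|\z_i-\z_l|\bigr)$ gives
\begin{equation}\label{weightbd}
w_i\prod_{l\ne i}|\z_i-\z_l|\le c.
\end{equation}
In particular, $w_i\le c\tau^{(k-1)\beta_k}$, so there are at most $cL^k$ possible vectors $\w$.

\emph{The scale.} Write $F=\sum_{n\ge0}F_n$, where $F_0=\sigma_1(F)$ and $F_n=\sigma_{2^n}(F)-\sigma_{2^{n-1}}(F)$. By \eqref{jackson} and Bernstein's inequality,
\begin{equation}\label{LPbd}
\|F_n\|_{W^m}\le c2^{n(m-r)},\qquad m=0,\dots,k-1.
\end{equation}
Thus $|\mu(F_n)|\le c\tau^{(k-1)\beta_k}2^{-nr}$, and the terms with $n>c_1L$ contribute at most $1$ to $\mu(F)$. Hence there is $n\le c_1L$ with $|\mu(F_n)|\ge c\tau/L$. Put $\ell=2^{-n}$.

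\emph{The ordering.} Renumber the points greedily, so that
$$
d_m:=w_{m+1}\prod_{l\le m}|\z_{m+1}-\z_l|=\max_iw_i\prod_{l\le m}|\z_i-\z_l|,\qquad m=0,\dots,k-1.
$$
Apply $\mu$ to the expansion \eqref{newton} of $F_n$. By \eqref{polybd} and \eqref{LPbd}, the polynomial part contributes at most $c\ell^{r-m}$, and the last term contributes at most $c\ell^{r-m}d_m$. Also, $d_{k-1}\le c$ by \eqref{weightbd}. Consequently, if $\tau_1=c_2\tau/L$ with $c_2$ small enough, then
\begin{equation}\label{dmbd}
\max(1,d_m)\ge\tau_1\ell^{m-r}\quad(0\le m\le k-1),\qquad\tau_1\ell^{k-1-r}\le1.
\end{equation}
Since $\tau_1>1$, the last inequality shows that $\ell<1$ and that $\tau_1=\ell^{r-s}$ for some $s\in(r,k-1]$. Let $j=\lceil s\rceil$ and $\Sigma(s)=\sum_{m\ge0}(s-m)_+$. For $m\le j-1$ we have $\ell^{m-s}>1$, so \eqref{dmbd} gives $d_m\ge\ell^{m-s}$. Therefore
\begin{equation}\label{prodbd}
w_1\ge\ell^{-s},\qquad\prod_{i=1}^jw_i\prod_{1\le l<i\le j}|\z_i-\z_l|=\prod_{m=0}^{j-1}d_m\ge\ell^{-\Sigma(s)}.
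\end{equation}

\emph{The direction.} Fix in advance $(q-1)\binom k2+1$ unit vectors, any $q$ of which are linearly independent, and complete each to an orthonormal basis. For any $\z$, all but at most $q-1$ of these vectors $\bth$ satisfy $|\bth\cdot\z|\ge c|\z|$. So one of them satisfies
\begin{equation}\label{direction}
|\bth\cdot(\z_i-\z_l)|\ge c|\z_i-\z_l|\qquad\mbox{for all }i,l.
\end{equation}

There are at most $cL^{k+1}$ choices of $\w$, $n$, the ordering and $\bth$. Fix one of them, which also fixes $\ell$, $s$ and $j$. In the basis attached to $\bth$, a tuple is described by the vector $\bt=(\bth\cdot\z_i)_{i=1}^k$ and by $q-1$ further coordinate vectors in $[-D,D]^k$.

By \eqref{weightbd} and \eqref{prodbd}, $\prod_{l\ge2}|t_1-t_l|\le c\ell^s$. For $0<\epsilon\le1$, the subset of $[0,1]^{k-1}$ where the product of the coordinates is at most $\epsilon$ has volume at most $c\epsilon(1+\log(1/\epsilon))^{k-2}$. Hence $\bt$ is confined to a set of volume at most $c\ell^sL^{k-2}$.

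Next, put $u_i=\mu_i/w_i$ if $|\mu_i|\ge1$, and $u_i=1$ otherwise. Then $1/2\le|u_i|\le1$ and $|w_iu_i-\mu_i|\le2$. By \eqref{polybd}, each of the $q-1$ further coordinate vectors belongs to $Y(\bt,\w)$, for a suitable constant $D'$. For every $\bt$ that occurs, Lemma~\ref{keylemma}, \eqref{prodbd} and \eqref{direction} give $\mathrm{vol}\,(Y(\bt,\w))\le c\ell^{\Sigma(s)}$. By Fubini's theorem, the tuples with the given choice have measure at most
$$
cL^{k-2}\ell^{\nu(s)}=cL^{k-2}\tau_1^{-\nu(s)/(s-r)},\qquad\nu(s):=s+(q-1)\Sigma(s).
$$
This function $\nu$ agrees with \eqref{nudef} at the positive integers and is affine between consecutive integers. So $\nu(s)/(s-r)$ is monotone on each interval $[i-1,i]\cap(r,\infty)$, and it tends to $\infty$ as $s\downarrow r$. Its minimum on $(r,k-1]$ is therefore attained at an integer, and equals $\beta_k$. Summing over the choices completes the proof. \qed

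\subsection{Proofs of the theorems in Section~\ref{shallowsect}}

We write $b=a-1$ and $\lambda=\lambda(a)$. In the statements about random samples, $M$ is assumed to be large. Since $\delta$ in Theorem~\ref{maintheo} is arbitrary, it suffices to prove its estimates for small $\delta$, with a fixed multiple of $\delta$ in the exponent.

\medskip
\noindent\textbf{Proof of Theorem~\ref{maintheo}(a).}

Choose an integer $K$ with $Kb>1$, let $R=R(K,q)$, and choose $\epsilon>0$ with $(K+1)\epsilon<\min(\delta/2,Kb-1)$. For every $s>0$, the probability that $\varrho(\x_i)>M^\epsilon$ is at most $M^{-\epsilon s}\int\varrho^{s+1}$. So with high probability $\varrho\le M^\epsilon$ at all sample points.

Call an ordered $k$-tuple of distinct sample points \emph{close} if $\varrho\le M^\epsilon$ at each of them and all lie within distance $KR/N$ of the first. The expected number of close $k$-tuples is at most
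$$
cM^{k+k\epsilon}N^{-q(k-1)}=cM^{k\epsilon+e_k},\qquad e_k=1-(k-1)b.
$$
For $k=K+1$ this tends to $0$. A cluster with more than $K$ points contains a connected set of $K+1$ points. That set has diameter at most $KR<2\pi N$, so it comes from distinct sample points. Hence, with high probability, all clusters have at most $K$ points, and Proposition~\ref{localprop} applies.

Let $r+1<k\le K$. Lift each close $k$-tuple to $\RR^q$ near its first point and dilate it by $N$. Let $n_k(\tau)$ be the number of tuples for which the resulting set has $\kappa_r>\tau$. Proposition~\ref{tailprop}, with $D=KR+1$, and the translation invariance of $\kappa_r$ give
\begin{equation}\label{countbd}
\mathbb E\,n_k(\tau)\le cM^{\delta/2+e_k}\tau^{-\beta_k}(\log2\tau)^{c_1},\qquad\tau\ge1.
\end{equation}
If the minimum in \eqref{betadef} is attained at $j$, then \eqref{lambdadef} shows that
\begin{equation}\label{ekbd}
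e_k\le1-jb\le\frac{\lambda\nu(j)}{j-r}=\lambda\beta_k.
\end{equation}
Since $\beta_k\ge1$, it follows that $\mathbb E\,n_k(M^{\lambda+\delta})\to0$. Together with \eqref{smallcluster}, this shows that with high probability $\kappa_r(X_i)\le M^{\lambda+\delta}$ for all $i$. For $p=\infty$, the result now follows from \eqref{localbd}.

Let $p<\infty$. On the same event,
$$
\sum_i\kappa_r(X_i)^p\le M+\sum_{r+1<k\le K}\ \sum_\tau(2\tau)^pn_k(\tau),
$$
where $\tau$ runs over the powers of $2$ in $[1,M^{\lambda+\delta}]$. If $p\le\beta_k$, then $M^{e_k}\tau^{p-\beta_k}\le M$. If $p>\beta_k$, then $M^{e_k}\tau^{p-\beta_k}\le M^{p(\lambda+\delta)}$ by \eqref{ekbd}. So \eqref{countbd} and Markov's inequality show that, with high probability,
$$
\sum_i\kappa_r(X_i)^p\le M^{\delta}\bigl(M+M^{p(\lambda+\delta)}\bigr).
$$
Since $N^q=M^a\ge M$, the last factor in \eqref{localbd} is at most $3M^{(\lambda-a/p)_++2\delta}$. \qed

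\noindent\textbf{Proof of Theorem~\ref{maintheo}(b).}

Put $L=\log M$. By considering the Fourier coefficient at $(2^n,0,\dots,0)$, where $N\le2^n<2N$, we get $\|f_r-T\|_p\ge cN^{-r}L^{-2}$ for every $T\in\HH_N^q$. This settles the case $\lambda\le a/p$.

Assume now that $0<\delta<\lambda-a/p$. Let the maximum in \eqref{lambdadef} be attained at $j$, and define $\ell$ by $\ell^{r-j}=M^{\lambda-\delta}$. Then $\ell\to0$, and
\begin{equation}\label{ellchoice}
M^{1-jb}\ell^{\nu(j)}=M^{\delta\nu(j)/(j-r)}\ge M^\delta.
\end{equation}
Let $h=\ell/N$. Write $f_r(\x)=P(\x)+g(x^{(1)})$, where $P\in\HH_N^q$ collects the terms of \eqref{frdef} with $2^n<N$. Then $\|g\|\le cN^{-r}$.

\emph{Step 1: large divided differences.} Fix $t_0=0$ and $t_i\in[(2i-1)h,2ih]$ for $i=1,\dots,j$. Let $\Delta(s)$ be the divided difference of $g$ at $s+t_0,\dots,s+t_j$. The nodes are at least $h$ apart and $0<r<j$, so
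$$
\|\Delta\|\le c\sum_n2^{-nr}\min(2^n,1/h)^j\le ch^{r-j}.
$$
Choose $n$ with $1/2<2^{n+1}jh\le1$. Then $2^n\ge N$ and $n\le cL$. By the Hermite--Genocchi formula, the divided difference of $\exp(\mathrm i2^nt)$ at $t_0,\dots,t_j$ is $(\mathrm i2^n)^j/j!$ times a weighted average of $\exp(\mathrm i2^nt)$ over $0\le t\le2jh$. This average has real part at least $\cos1$. Hence
$$
\|\Delta\|_1\ge|\widehat\Delta(2^n)|\ge cn^{-2}2^{n(j-r)}\ge ch^{r-j}L^{-2}.
$$
Comparing the two bounds, we find that
\begin{equation}\label{bigdiff}
|\Delta(s)|\ge c_1h^{r-j}L^{-2}
\end{equation}
on a set of $s$ of measure at least $cL^{-2}$. The constants do not depend on the $t_i$.

\emph{Step 2: the configurations.} For $\mathbf v_1,\dots,\mathbf v_j\in[0,1]^{q-1}$, define the curve
$$
\Gamma(t)=\Bigl(t,\ \sum_{m=1}^jN^{m-1}t^m\mathbf v_m\Bigr)\in\RR^q,
$$
with $\Gamma(t)=t$ if $q=1$. Let $\mathcal S\subset(\TT^q)^{j+1}$ be the set of all tuples $(\x+\Gamma(t_i))_{i=0}^j$, where the $t_i$ and $\mathbf v_m$ are as above and $s=x^{(1)}$ satisfies \eqref{bigdiff}.

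Suppose that the points of such a tuple belong to $\C$, and that $T\in\HH_N^q$ agrees with $f_r$ on $\C$. Then $\Delta(x^{(1)})$ is the divided difference of $u(t)=(T-P)(\x+\Gamma(t))$ at $t_0,\dots,t_j$. On $[0,2jh]\subset[0,1/N]$, the $m$-th derivative of $\Gamma$ is bounded by $cN^{m-1}$ for $m\ge1$. The chain rule and Bernstein's inequality give $|u^{(j)}|\le cN^j\|T-P\|$ there. So \eqref{bigdiff} implies
$$
\|T-P\|\ge cN^{-j}h^{r-j}L^{-2}=cN^{-r}M^{\lambda-\delta}L^{-2}.
$$
By Nikolskii's inequality,
$$
\|f_r-T\|_p\ge\|T-P\|_p-\|g\|\ge N^{-r}\bigl(cM^{\lambda-a/p-\delta}L^{-2}-c_1\bigr)\ge N^{-r}M^{\lambda-a/p-2\delta}.
$$

\emph{Step 3: the sample contains such a tuple.} For fixed $t_1,\dots,t_j$, each of the last $q-1$ coordinates of $(\Gamma(t_i))_{i=1}^j$ is obtained from the corresponding coordinate of $(\mathbf v_m)_{m=1}^j$ by the matrix $[N^{m-1}t_i^m]$. Its determinant is
$$
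N^{j(j-1)/2}\prod_{0\le l<i\le j}(t_i-t_l)\ge N^{-j}\ell^{j(j+1)/2}.
$$
By Step 1 and Fubini's theorem, the normalized measure of $\mathcal S$ satisfies
$$
|\mathcal S|\ge cL^{-2}h^j\bigl(N^{-j}\ell^{j(j+1)/2}\bigr)^{q-1}=cL^{-2}N^{-qj}\ell^{\nu(j)}.
$$
Thus $M^{j+1}|\mathcal S|\to\infty$ by \eqref{ellchoice}.

Partition $\TT^q$ into $\lceil N\rceil^q$ equal cubes $Q$. Every tuple in $\mathcal S$ has diameter at most $c\ell/N=o(1/N)$. By averaging over translations, we may place the partition so that $\sum_Q|\mathcal S\cap Q^{j+1}|\ge|\mathcal S|/2$.

Let $\varrho\ge\varrho_0>0$. Extend the sample to an infinite independent sequence, and take its first $M'$ terms, where $M'$ is an independent Poisson variable of mean $M/2$. Retain each of these points $\x$ independently with probability $\varrho_0/\varrho(\x)$. The retained points form a Poisson process of constant intensity $\Lambda=\varrho_0M/2$, and with high probability they all belong to $\C$.

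Consider the event that $Q$ contains exactly $j+1$ retained points and that, in some order, they form a tuple of $\mathcal S$. These events are independent for different cubes. Since $\Lambda|Q|\le1$, each has probability at least
$$
e^{-\Lambda|Q|}\frac{\Lambda^{j+1}}{(j+1)!}|\mathcal S\cap Q^{j+1}|\ge cM^{j+1}|\mathcal S\cap Q^{j+1}|.
$$
The probability that none occurs is at most $\exp(-cM^{j+1}|\mathcal S|)$, which tends to $0$. \qed

\noindent\textbf{Proof of Theorem~\ref{thresholdtheo}.}

We have $N^{-r}M^\lambda=M^{-r/q}M^{\lambda-rb/q}$. For each integer $j>r$, the expression $(j-r)(1-jb)/\nu(j)-rb/q$ is strictly decreasing in $b$, and vanishes at
$$
\gamma_j=\frac{q(j-r)}{r\nu(j)+qj(j-r)}=\frac{2q(j-r)}{2qj^2+(q-1)rj(j-1)}.
$$
Hence $\lambda<rb/q$ if $b>\gamma$, and $\lambda>rb/q$ if $0<b<\gamma$. Part (b) now follows from Theorem~\ref{maintheo}(b) when $a>1$. It follows for $a\le1$ because the spaces $\HH_N^q$ increase with $N$.

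For part (a), Theorem~\ref{maintheo}(a) shows that with high probability
\begin{equation}\label{abovethreshold}
\E_{N,\infty}(g;\C)\le M^{-r/q}\|g\|_{W^r}\qquad\mbox{for all }g\in W^r(\TT^q).
\end{equation}
The rule is as follows. Among the functions in $W^r(\TT^q)$ that match the data, choose $g$ with norm at most twice the infimum. Then let $T^*$ be an interpolant of the data in $\HH_N^q$ that is closest to $g$ in the uniform norm. On the event \eqref{abovethreshold} such an interpolant exists, \eqref{zerotrain} holds, and $\|g-T^*\|\le2M^{-r/q}\|f\|_{W^r}$.

The function $u=f-g$ vanishes on $\C$, and $\|u\|_{W^r}\le3\|f\|_{W^r}$. Since the density is positive, a union bound over a grid shows that with high probability every point of $\TT^q$ is within $h=c(\log M/M)^{1/q}$ of $\C$. If $r\le1$, this gives $\|u\|\le ch^r\|u\|_{W^r}$ at once. If $r>1$, Bernstein's inequality for $\sigma_n(u)$ and \eqref{jackson} give
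$$
\|u\|\le h\|\nabla u\|\le c_1hn\|u\|+chn^{1-r}\|u\|_{W^r},\qquad n\ge1,
$$
and the choice $n=1/(2c_1h)$ yields the same bound. This proves \eqref{optrate}.

For part (c), we use the identities
$$
\frac1{\gamma_j}=\frac{j^2}{j-r}+\frac{r(q-1)}{2q}\cdot\frac{j(j-1)}{j-r},
$$
$$
\frac{j^2}{j-r}=4r+\frac{(j-2r)^2}{j-r},\qquad\frac{j(j-1)}{j-r}=4r-2+\frac{(j-2r)(j-2r+1)}{j-r}.
$$
The first two show that $0<\gamma_j\le1/(4r)$. If $2r$ is an integer, the final fractions in the last two identities are nonnegative, and both vanish at $j=2r$. This gives \eqref{gammaclosed}. \qed

\noindent\textbf{Proof of Theorem~\ref{dettheo}.}

Let $K=\lfloor r\rfloor+1$, $R=R(K,q)$ and $B=KR+1$. A cluster with more than $K$ points would contain $K+1$ points forming a set of diameter at most $KR<N\eta_r(\C)$, which is impossible. The theorem follows from Proposition~\ref{localprop} and \eqref{smallcluster}. \qed

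\subsection{Proof of the theorem in Section~\ref{deepsect}}

\noindent\textbf{Proof of Theorem~\ref{deeptheo}.}

The constituents are fixed, so $\C_v=\{(\x_i)_v\}_{i=1}^M$ is a random sample in $\TT^{d(v)}$ with an admissible density. The estimate \eqref{abovethreshold} used only admissibility. Hence, with high probability, there are $T_v\in\HH_{N_v}^{d(v)}$ such that, for all $v$,
$$
T_v=f_v\mbox{ on }\C_v,\qquad\|f_v-T_v\|\le M^{-r/d(v)}\|f_v\|_{W^r}.
$$
By induction from the sources, every node has the same output in the two networks at each $\x_i$. In particular, the training error is zero.

For the uniform error we use the propagation argument of \cite{MP}. Let $\varepsilon_v$ be the supremum, over all inputs $\x$, of the absolute difference between the two outputs at $v$. Since $r\ge1$, each $f_v$ is Lipschitz, and so
$$
\varepsilon_v\le\|f_v-T_v\|+\|f_v\|_{W^1}\sum_{u\ \mathrm{child\ of}\ v}\varepsilon_u.
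$$
A second induction gives $\varepsilon_v\le cM^{-r/d}$ at every node, including the sink. \qed

\section{Conclusions and open problems}

For exact samples of a smooth target at random points, the $M^2$ parameters required by the separation condition of \cite{MP} can be reduced to $M^{1+\gamma(q,r)+\delta}$, for any $\delta>0$, while keeping both zero training error and the optimal uniform rate. The exponent cannot be lowered by any algorithm whose output lies in $\HH_N^q$. Below the threshold, the size of the unavoidable error is set by rare groups of data points along curves.

Our estimates determine exponents, and leave open the behavior at $a=1+\gamma$. When $N^q$ is a constant multiple of $M$, the lower bounds persist by monotonicity. The clusters then grow with $M$, however, and Proposition~\ref{localprop} gives no matching upper bound.

The lower bounds concern the degree. They do not apply to sparse models that select a few very high frequencies after seeing the data, nor to deep networks whose hidden nodes depart from the constituents of the target. It would also be useful to know whether minimum Sobolev norm interpolation \cite{CJM}, with a suitable order, reaches the threshold of Theorem~\ref{thresholdtheo}.

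\end{document}
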